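\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\id}{\mathrm{id}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title[Convergence of the Symplectic Pontryagin Method]{A Short Convergence Proof for the Symplectic Pontryagin Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give short proofs of Sandberg's existence and convergence theorems
for the Symplectic Pontryagin method. The setting is his: the
Hamiltonian is concave in the dual variable and satisfies global
Lipschitz-type bounds, its regularization is $C^1$ for convergence and
$C^2$ for existence, and the terminal cost has a bounded gradient.
Both halves of the error estimate follow from one differential
inequality. The resulting constant is smaller than those given by the
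original argument. We also correct a power of the time step in the
original lower bound, which as printed fails for short time horizons.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The Symplectic Pontryagin method of Sandberg and Szepessy \cite{SS}
computes point values of the viscosity solution of
\begin{equation}\label{eq:HJ}
\begin{split}
u_t+H(x,u_x)&=0\quad\text{in }\R^d\times(0,T),\\
u(x,T)&=g(x),
\end{split}
\end{equation}
where $H(x,\lambda)$ is concave in $\lambda$, as it is in optimal
control. One replaces $H$ by a smooth $H^\delta$ with
$|H-H^\delta|\le\delta$, and applies the Symplectic Euler method to the
characteristic system $x'=H^\delta_\lambda$, $\lambda'=-H^\delta_x$.
With $\Delta t=T/N$ and $t_n=n\Delta t$, the equations used to
approximate $u(x_s,0)$ are, for $0\le n<N$,
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{n+1}&=x_n+\Delta t\,H^\delta_\lambda(x_n,\lambda_{n+1}),
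 &\qquad x_0&=x_s,\\
\lambda_n&=\lambda_{n+1}+\Delta t\,H^\delta_x(x_n,\lambda_{n+1}),
 &\lambda_N&=g'(x_N).
\end{aligned}
\end{equation}

The error bound in \cite{SS} has order
$\delta+\Delta t+\Delta t^2/\delta$, and requires a bound on
$\partial\lambda_{n+1}/\partial x_n$. Sandberg \cite{S} removed this
requirement. For Hamiltonians satisfying \eqref{eq:Hbounds} below, and
$g$ with bounded gradient, he showed that the minimizers of a discrete
variational problem solve \eqref{eq:scheme}, and that the minimum
$\bar u$ is within $O(\delta+\Delta t)$ of $u$. The two halves of this
estimate have different proofs in \cite{S}. One uses a theorem of the
alternative for convex inequalities, the Pontryagin principle and
Michael's selection theorem. The other uses the discrete dual
variable, a penalized Hamiltonian and semiconcavity of $u$. The
existence proof also rests on semiconcavity. It reappears, under more
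general conditions, in \cite{KLSST}, where an error expansion for
smooth problems is derived.

First-order estimates are also known for convex Lipschitz differential
inclusions \cite{DF89}, and for control systems with Lipschitz data and
a convexity condition, see e.g.\ \cite{FN}. To reach such a setting
from assumptions on $H$ alone, one first shows that the epigraph of the
running cost is Lipschitz in $x$, and then selects from it or
parametrizes it. This is studied in \cite{M1,M2}; in particular
\cite[Proposition 2.5]{M1} gives a short duality proof of
\cite[Lemma 3.3]{S}.

Here we work with $H$ directly. Given a path $x$ for either the
continuous or the discrete problem, we let a path $y$ for the other
problem pursue it with velocity $H_\lambda(\cdot,\lambda)$, where
$\lambda$ is an explicit multiple of $y-x$. A three-line computation
compares the two costs. The devices involved are classical. The pursuit
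is a form of the extremal shift of Krasovskii and Subbotin \cite{KS}. A
smoothed distance with an exponential weight is used in the uniqueness
theory of minimax solutions \cite{Sub}. Writing Euler's method in
continuous time with a frozen state is customary for differential
inclusions, see \cite{DF98}. Our contribution is to combine them into a
proof of the theorem in \cite{S}, with the following gains:
\begin{itemize}
\item One argument gives both halves of the estimate. Once $u$ is
  written as a value function, which is also the starting point of
  \cite{S}, it needs only Peano's existence theorem and the definition
  of the running cost. It uses no minimizers, optimality conditions,
  selections or regularity of $u$.
\item For $H\in C^1$ satisfying \eqref{eq:Hbounds} and $g$ with
  Lipschitz constant $C_3$, the error is at most
  $\frac12C_1(1+C_3)(e^{C_2T}-1)\Delta t$. This implies the bounds of
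  \cite{S}, once a term $\Delta t^2$ there is corrected to $\Delta t$.
  No correction is needed if $C_2T\ge1$, but for each value of $C_2T$
  in $(0,1)$ the printed lower bound has a counterexample.
\item In the existence proof, for $H\in C^2$ and differentiable $g$, we
  keep the feedback control used in \cite{S}, but the chain rule
  replaces semiconcavity and superdifferentials.
\end{itemize}

Section \ref{sec:main} states the results and proves existence. Section
\ref{sec:low} proves the error estimate. Section \ref{sec:ex}, on which
the proofs do not depend, contains the counterexample.

\section{Main Results}\label{sec:main}
Throughout, $H:\R^d\times\R^d\to\R$ is concave in its second argument,
and for all $x,y,\lambda,\mu\in\R^d$,
\begin{equation}\label{eq:Hbounds}
\begin{split}
|H(x,\lambda)-H(x,\mu)|&\le C_1|\lambda-\mu|,\\
|H(x,\lambda)-H(y,\lambda)|&\le C_2|x-y|(1+|\lambda|).
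\end{split}
\end{equation}
The \emph{running cost} is
\begin{equation}\label{eq:L}
L(x,\alpha)=\sup_{\lambda\in\R^d}\big\{H(x,\lambda)-\lambda\cdot\alpha\big\}.
\end{equation}
As a supremum of continuous functions that are affine in $\alpha$, it
is lower semicontinuous, and convex in $\alpha$. Taking $\lambda=0$
gives $L(x,\alpha)\ge H(x,0)$. Taking $\lambda=-k\alpha$ with
$k\to\infty$ gives
\begin{equation}\label{eq:speed}
L(x,\alpha)=+\infty\quad\text{if }|\alpha|>C_1.
\end{equation}
A differentiable concave function is maximal exactly where its gradient
vanishes. So for differentiable $H$,
\begin{equation}\label{eq:Fenchel}
H(x,\lambda)\le L(x,\alpha)+\lambda\cdot\alpha,
\quad\text{with equality iff }\alpha=H_\lambda(x,\lambda).
\end{equation}

The following representation theorem comes from Galbraith \cite{G}; we
use it in the form recalled in \cite[Theorem 2.1]{S}. Its only role is
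to identify the solution of \eqref{eq:HJ} with the infimum
\eqref{eq:u}.

\begin{thm}\label{thm:rep}
Let $H$ be concave in $\lambda$ and satisfy \eqref{eq:Hbounds}, and let
$g$ be Lipschitz. Then \eqref{eq:HJ} has exactly one continuous
viscosity solution that is bounded below by $-k(1+|x|)$ for some $k$.
It is
\begin{equation}\label{eq:u}
u(y,s)=\inf\Big\{\int_s^TL\big(x(t),x'(t)\big)\,dt+g\big(x(T)\big)\Big\},
\end{equation}
where $x:[s,T]\to\R^d$ ranges over the absolutely continuous functions
with $x(s)=y$.
\end{thm}

The discrete counterpart of the functional in \eqref{eq:u} is
\begin{equation}\label{eq:J}
J_{(x_s,t_m)}(\alpha_m,\dots,\alpha_{N-1})
=\Delta t\sum_{n=m}^{N-1}L(x_n,\alpha_n)+g(x_N),
\end{equation}
with states $x_m=x_s$ and $x_{n+1}=x_n+\Delta t\,\alpha_n$. Its infimum
over all controls $\alpha_n\in\R^d$ is denoted $\bar u(x_s,t_m)$. We
begin with the existence theorem, \cite[Theorem 2.5]{S}.

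\begin{thm}\label{thm:exist}
Let $H\in C^2$ be concave in $\lambda$ and satisfy \eqref{eq:Hbounds},
and let $g$ be differentiable. Then $J_{(x_s,t_m)}$ has a minimizer for
all $x_s\in\R^d$ and $0\le m<N$. For every minimizer $(\alpha_n)$, with
states $(x_n)$, there are $\lambda_m,\dots,\lambda_N$ such that, for
$m\le n<N$,
\begin{align}
x_{n+1}&=x_n+\Delta t\,H_\lambda(x_n,\lambda_{n+1}),
 & x_m&=x_s,\label{eq:primal}\\
\lambda_n&=\lambda_{n+1}+\Delta t\,H_x(x_n,\lambda_{n+1}),
 & \lambda_N&=g'(x_N).\label{eq:dual}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1.} The function $J_{(x_s,t_m)}$ is lower semicontinuous. It
is infinite outside a compact set by \eqref{eq:speed}, and finite for
the controls $\alpha_n=H_\lambda(x_n,0)$. Hence it has a minimizer.

\emph{Step 2.} Fix a minimizer, define $\lambda_n$ by \eqref{eq:dual},
and put $a_n(x)=H_\lambda(x,\lambda_{n+1})$. Let $\varphi_n(x)$ be the
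cost of starting from $(x,t_n)$ and using the feedback controls
$a_n,\dots,a_{N-1}$. Then $\varphi_N=g$, and by \eqref{eq:Fenchel},
\begin{equation}\label{eq:phi}
\varphi_n(x)=\varphi_{n+1}\big(x+\Delta t\,a_n(x)\big)
+\Delta t\big(H(x,\lambda_{n+1})-\lambda_{n+1}\cdot a_n(x)\big).
\end{equation}
Thus every $\varphi_n$ is differentiable. We show by backward induction
that
\begin{equation}\label{eq:ind}
\varphi_n'(x_n)=\lambda_n\qquad\text{and}\qquad
\alpha_k=a_k(x_k)\quad\text{for }n\le k<N.
\end{equation}
The case $n=N$ is clear, and the case $n=m$ gives \eqref{eq:primal}.

Assume \eqref{eq:ind} for $n+1$. Keep the controls before step $n$, use
any $\alpha$ at step $n$, and use the feedback afterwards. For
$\alpha=\alpha_n$ this reproduces the minimizer. So $\alpha_n$
minimizes
\[
\alpha\mapsto\Delta t\,L(x_n,\alpha)+\varphi_{n+1}(x_n+\Delta t\,\alpha).
\]
Compare with $\alpha=\alpha_n+\theta(a-\alpha_n)$, where $a=a_n(x_n)$.
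Using the convexity of $L(x_n,\cdot)$, dividing by $\theta\Delta t$ and
letting $\theta\downarrow0$, we get
\[
L(x_n,\alpha_n)+\lambda_{n+1}\cdot\alpha_n
\le L(x_n,a)+\lambda_{n+1}\cdot a=H(x_n,\lambda_{n+1}).
\]
Hence $\alpha_n=a$, by \eqref{eq:Fenchel}. Now differentiate
\eqref{eq:phi} at $x_n$. The two terms containing $a_n'$ cancel, since
$\varphi_{n+1}'(x_{n+1})=\lambda_{n+1}$. What remains is
$\varphi_n'(x_n)=\lambda_{n+1}+\Delta t\,H_x(x_n,\lambda_{n+1})=\lambda_n$.
\end{proof}

The convergence theorem is proved in Section \ref{sec:low}.

\begin{thm}\label{thm:conv}
Let $H\in C^1$ be concave in $\lambda$ and satisfy \eqref{eq:Hbounds},
and let $g$ be Lipschitz with constant $C_3$. Let $u$ be the solution
in Theorem \ref{thm:rep}. Then, for all $x_s\in\R^d$ and $N\ge1$,
\begin{equation}\label{eq:conv}
|u(x_s,0)-\bar u(x_s,0)|\le E\Delta t,\qquad
E=\tfrac12C_1(1+C_3)\big(e^{C_2T}-1\big).
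\end{equation}
\end{thm}

For a nonsmooth Hamiltonian it has the following consequence.

\begin{thm}\label{thm:reg}
Let $H$ and $H^\delta$ be concave in $\lambda$ and satisfy
\eqref{eq:Hbounds}, with $H^\delta\in C^1$ and
$|H-H^\delta|\le\delta$. Let $g$ be Lipschitz with constant $C_3$. If
$u$ is defined from $H$, and $\bar u$ from $H^\delta$, then
\[
|u(x_s,0)-\bar u(x_s,0)|\le E\Delta t+T\delta.
\]
\end{thm}

\begin{proof}
By \eqref{eq:L}, the running costs satisfy
$L-\delta\le L^\delta\le L+\delta$. So the infima \eqref{eq:u} for $H$
and $H^\delta$ differ by at most $T\delta$. Apply Theorem
\ref{thm:conv} to $H^\delta$.
\end{proof}

If also $H^\delta\in C^2$ and $g$ is differentiable, Theorem
\ref{thm:exist} shows that $\bar u(x_s,0)$ is attained by a solution of
\eqref{eq:scheme}. As in \cite{S}, the estimate concerns these
minimizing solutions.

We finally compare constants. Theorem 2.6 of \cite{S} states that
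\begin{multline}\label{eq:old}
-\tfrac12C_1(C_2T+C_3)\big(e^{C_2T}-1\big)\Delta t
-\tfrac12C_1C_2T\Delta t^2\\
\le u(x_s,0)-\bar u(x_s,0)
\le\tfrac12C_1(1+C_3)\,C_2Te^{C_2T}\Delta t,
\end{multline}
and Theorem 2.7 there widens both bounds by $T\delta$. Since
$e^z-1\le ze^z$, \eqref{eq:conv} implies the upper bound in
\eqref{eq:old}. If $C_2T\ge1$, it also implies the lower bound as
printed. If $0<C_2T<1$, that lower bound is false in general, by Lemma
\ref{lem:ex}. The cause is a slip in \cite[(3.21)]{S}: the $N$ terms
$\frac12C_1C_2\Delta t^2$ add up to $\frac12C_1C_2T\Delta t$, and not
to $\frac12C_1C_2T\Delta t^2$. The corrected lower bound is
\[
-\tfrac12C_1\Big(C_2Te^{C_2T}+C_3\big(e^{C_2T}-1\big)\Big)\Delta t,
\]
and it follows from \eqref{eq:conv} for all values of the constants.

\section{Lower bounds of $u(x_s,0)-\bar u(x_s,0)$ and
$\bar u(x_s,0)-u(x_s,0)$}\label{sec:low}
We assume the conditions of Theorem \ref{thm:conv}. A \emph{path} is an
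absolutely continuous $x:[0,T]\to\R^d$ with $x(0)=x_s$. Let $\id(t)=t$,
and let $\tau(t)$ be the largest grid point $t_n\le t$. For
$\sigma\in\{\id,\tau\}$, put
\[
I_\sigma(x)=\int_0^TL\big(x(\sigma(t)),x'(t)\big)\,dt+g\big(x(T)\big).
\]
The integrand is measurable and bounded below, so
$I_\sigma(x)\in(-\infty,+\infty]$. We claim that
\begin{equation}\label{eq:inf}
u(x_s,0)=\inf I_{\id},\qquad \bar u(x_s,0)=\inf I_\tau.
\end{equation}
The first identity is \eqref{eq:u}. For the second, let $\alpha_n$ be
the mean of $x'$ over $[t_n,t_{n+1}]$. Integrating \eqref{eq:Fenchel}
and taking the supremum over $\lambda$ gives Jensen's inequality
\[
\Delta t\,L\big(x(t_n),\alpha_n\big)
\le\int_{t_n}^{t_{n+1}}L\big(x(t_n),x'(t)\big)\,dt.
\]
Thus $J_{(x_s,0)}(\alpha_0,\dots,\alpha_{N-1})\le I_\tau(x)$, with
equality when $x$ is affine on every time step. This proves
\eqref{eq:inf}.

Theorem \ref{thm:conv} therefore consists of the two cases of the next
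lemma.

\begin{lemma}\label{lem:main}
If $(\sigma,\rho)$ is $(\id,\tau)$ or $(\tau,\id)$, then
$\inf I_\rho\le\inf I_\sigma+E\Delta t$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a path $x$ with $I_\sigma(x)<\infty$. By
\eqref{eq:speed}, $|x'|\le C_1$ almost everywhere. Let
$R(t)=(1+C_3)e^{C_2(T-t)}-1$, so that
\[
R\ge0,\qquad R'=-C_2(1+R),\qquad R(T)=C_3.
\]

\emph{Step 1.} Let $y$ be a path which solves
\begin{equation}\label{eq:pursuit}
y'(t)=H_\lambda\big(y(\rho(t)),\lambda(t)\big),\qquad
\lambda=R\,\frac{y-x}{r},\qquad r=\sqrt{|y-x|^2+\varepsilon^2}.
\end{equation}
Once $y(t_n)$ is known, this is an ordinary differential equation for
$y$ on the next time step, with a right-hand side that is continuous
and bounded by $C_1$. Peano's theorem, applied on each step, gives a
solution on $[0,T]$ with $|y'|\le C_1$.

\emph{Step 2.} Write $\xi=x(\sigma(t))$ and $\eta=y(\rho(t))$. One of
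the two paths is evaluated at $t$ and the other at $\tau(t)$, so
$|\eta-\xi|\le r+C_1(t-\tau)$. Moreover $|\lambda|\le R$. We use in
turn the equality in \eqref{eq:Fenchel}, the bound \eqref{eq:Hbounds},
and the inequality in \eqref{eq:Fenchel}. For almost every $t$,
\begin{align*}
L(\eta,y')+\lambda\cdot y'&=H(\eta,\lambda)\\
&\le H(\xi,\lambda)+C_2(1+R)|\eta-\xi|\\
&\le L(\xi,x')+\lambda\cdot x'-\big(r+C_1(t-\tau)\big)R'.
\end{align*}
Since $(Rr)'=R'r+\lambda\cdot(y'-x')$, this says that
\begin{equation}\label{eq:key}
L(\eta,y')-L(\xi,x')+(Rr)'\le C_1(t-\tau)\,|R'|.
\end{equation}

\emph{Step 3.} Integrate \eqref{eq:key} over $[0,T]$. We have
$r(0)=\varepsilon$ and $g(y(T))-g(x(T))\le C_3r(T)=R(T)r(T)$, so
\[
I_\rho(y)-I_\sigma(x)\le\varepsilon R(0)
+C_1\int_0^T\big(t-\tau(t)\big)|R'(t)|\,dt.
\]
On each time step, $t-\tau(t)-\Delta t/2$ is increasing and odd about
the midpoint, while $|R'|$ is nonincreasing. Their product therefore
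has a nonpositive integral, and the last term is at most
\[
\tfrac12C_1\Delta t\int_0^T|R'|\,dt
=\tfrac12C_1\Delta t\,\big(R(0)-R(T)\big)=E\Delta t.
\]
Thus $\inf I_\rho\le I_\sigma(x)+E\Delta t+\varepsilon R(0)$. Let
$\varepsilon\to0$ and take the infimum over $x$.
\end{proof}

\section{Lower bound of $\bar u(x_s,0)-u(x_s,0)$ in an
example}\label{sec:ex}
When $C_1=C_2=1$ and $C_3=0$, the lower bound in \eqref{eq:old} asserts
that $\bar u-u\le TE\Delta t+O(\Delta t^2)$. The next lemma shows that
this fails for every $T<1$, and that for these parameters the constant
$E$ in \eqref{eq:conv} cannot be decreased.

\begin{lemma}\label{lem:ex}
Let $d=1$, $0<T<1$, $g=0$ and $x_s=T$. There is an $H\in C^1$, concave
in $\lambda$ and satisfying \eqref{eq:Hbounds} with $C_1=C_2=1$, such
that
\[
\bar u(x_s,0)-u(x_s,0)\ge\tfrac12(e^T-1)\Delta t-O(\Delta t^2)
\quad\text{as }\Delta t\to0.
\]
\end{lemma}

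\begin{proof}
\emph{Step 1.} Choose $\psi\in C^1(\R)$ with $|\psi'|\le1$, $\psi\le2$,
and $\psi(x)=x$ for $x\le2T$. Put
\[
H(x,\lambda)=\min_{|\alpha|\le1}
\big\{\lambda\alpha+\alpha+e^{\psi(x)-\alpha-1}\big\},
\]
which is concave in $\lambda$. The expression in braces is strictly
convex in $\alpha$, so its minimizer $\alpha^*$ is unique and depends
continuously on $(x,\lambda)$. Hence $H\in C^1$, with
$H_\lambda=\alpha^*$ and $H_x=\psi'(x)e^{\psi(x)-\alpha^*-1}$. If
$\alpha^*=1$, the exponential is at most $1$. Otherwise the
$\alpha$-derivative at $\alpha^*$ is nonnegative, so the exponential is
at most $1+\lambda$. This proves \eqref{eq:Hbounds} with $C_1=C_2=1$.

A closed proper convex function equals its biconjugate
\cite[Theorem 12.2]{R}. So $L(x,\alpha)=\alpha+e^{x-\alpha-1}$ for
$|\alpha|\le1$ and $x\le2T$. The path $x(t)=T-t$ now gives
$u(x_s,0)\le e^T-1-T$.

\emph{Step 2.} Write $h=\Delta t$, and take any controls for which
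$J=J_{(x_s,0)}$ is finite. Then $|\alpha_n|\le1$ and $x_n\le2T$. With
$w_n=x_n-(T-t_n)$ we have $w_0=0$ and
\[
J=w_N-T+h\sum_{n=0}^{N-1}e^{z_n},\qquad
z_n=T-t_n+\frac{(1+h)w_n-w_{n+1}}{h}.
\]
Apply the tangent line inequality $e^{z_n}\ge q_n(1+z_n-\log q_n)$ with
$q_n=(1+h)^{N-1-n}$. The sum $\sum q_n\big((1+h)w_n-w_{n+1}\big)$
telescopes to $-w_N$, and therefore
\[
J\ge-T+h\sum_{n=0}^{N-1}q_n\big(1+T-t_n-\log q_n\big).
\]
The right-hand side does not depend on the controls. Since
$T-t_n-\log q_n=O(h)$ uniformly in $n$, each summand equals
$e^{T-t_n}+O(h^2)$. Consequently
\begin{align*}
\bar u(x_s,0)&\ge-T+(e^T-1)\frac{h}{1-e^{-h}}-O(h^2)\\
&=e^T-1-T+\tfrac12(e^T-1)h-O(h^2).
\end{align*}
Subtracting the bound for $u(x_s,0)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DF98}
T.~Donchev and E.~Farkhi,
\emph{Stability and Euler approximation of one-sided Lipschitz
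differential inclusions},
SIAM J. Control Optim. \textbf{36} (1998), 780--796.

\bibitem{DF89}
A.~L. Dontchev and E.~M. Farkhi,
\emph{Error estimates for discretized differential inclusions},
Computing \textbf{41} (1989), 349--358.

\bibitem{FN}
J.~de~Frutos and J.~Novo,
\emph{Optimal bounds for numerical approximations of finite horizon
problems based on dynamic programming approach},
arXiv:2602.16574, 2026.

\bibitem{G}
G.~N. Galbraith,
\emph{Extended Hamilton--Jacobi characterization of value functions in
optimal control},
SIAM J. Control Optim. \textbf{39} (2000), 281--305.

\bibitem{KLSST}
J.~Karlsson, S.~Larsson, M.~Sandberg, A.~Szepessy and R.~Tempone,
\emph{An a posteriori error estimate for Symplectic Euler approximation
of optimal control problems},
arXiv:1407.8330, 2014.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin,
\emph{Game-Theoretical Control Problems},
Springer, New York, 1988.

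\bibitem{M1}
A.~Misztela,
\emph{Representation of Hamilton--Jacobi equation in optimal control
theory with compact control set},
arXiv:1804.04501, 2018.

\bibitem{M2}
A.~Misztela,
\emph{Representation of Hamilton--Jacobi equation in optimal control
theory with unbounded control set},
arXiv:1807.03640, 2018.

\bibitem{R}
R.~T. Rockafellar,
\emph{Convex Analysis},
Princeton University Press, 1970.

\bibitem{S}
M.~Sandberg,
\emph{Extended applicability of the Symplectic Pontryagin method},
arXiv:0901.4805, 2009.

\bibitem{SS}
M.~Sandberg and A.~Szepessy,
\emph{Convergence rates of symplectic Pontryagin approximations in
optimal control theory},
M2AN Math. Model. Numer. Anal. \textbf{40} (2006), 149--173.

\bibitem{Sub}
A.~I. Subbotin,
\emph{Generalized Solutions of First-Order PDEs: The Dynamical
Optimization Perspective},
Birkh\"auser, Boston, 1995.

\end{thebibliography}
\end{document}
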